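# Split Symmetry: The Exact Condition for Gauss-Seidel Operator Splitting to Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gauss-Seidel Operator Splitting (GSOS) algorithm of Shen et al. (2017) minimizes a sum of convex functions by taking proximal steps in a lower triangular, hence nonsymmetric, metric $H$. We determine which metrics can be used in this way. The condition, which we call split symmetry, is that $H$ be symmetric on the consensus subspace and $H^{-1}$ be symmetric on its orthogonal complement. If it holds, GSOS converges for an explicit range of stepsizes. If it fails, there is a strongly convex quadratic problem that GSOS does not solve with any sequence of positive stepsizes. With three or more terms the condition fails for the metric recommended by Shen et al., so their convergence theorem is false as stated. We then measure how much asymmetry smooth problems tolerate. Near the identity, a metric of asymmetry $\kappa$ with stepsize $\lambda$ is safe up to the gradient Lipschitz constant $(4(2-\lambda)+o(1))/\kappa^2$, and no further. Finally, we show that the failure occurs on graph-guided fused Lasso with ten edges.

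## 1. Introduction

We consider the convex composite problem

$$\min_{x\in\mathcal X}\ f(x)+\sum_{i=1}^n g_i(x), \tag{1}$$

where $\mathcal X$ is a Euclidean space, each $g_i$ is proper, closed and convex, and $f$ is convex with an $L$-Lipschitz gradient. We assume throughout that $\nabla f+\sum_i\partial g_i$ has a zero. Overlapping group Lasso (Jacob et al., 2009) and graph-guided fused Lasso (Kim & Xing, 2009) are standard examples with large $n$.

The generalized forward-backward method (Raguet et al., 2013) solves (1) by evaluating the $n$ proximal mappings in parallel. It admits symmetric preconditioners (Raguet & Landrieu, 2015). Shen et al. (2017) replaced its metric by a block lower triangular operator $H$ with $H+H^*\succ0$, so that each proximal step uses the outputs of the earlier ones. They state that the resulting algorithm, GSOS, converges for every such $H$. Other methods also use nonsymmetric resolvents (Latafat & Patrinos, 2017; Briceño-Arias & Davis, 2018; Giselsson, 2021), but they follow the resolvent with a correction step. GSOS has none. This raises the question: *which nonsymmetric metrics need no correction?*

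We answer it with three results.

- **A dichotomy (Theorem 1).** For $n\ge2$ and $\dim\mathcal X\ge4$, the usable metrics are exactly the split-symmetric ones. With scalar blocks, they are those for which $G=H^{-1}$ satisfies $G_{ik}=G_{ij}+G_{jk}$ whenever $i>j>k$. Every other metric fails on a strongly convex quadratic problem, even with vanishing or adaptive stepsizes.
- **A sharp threshold (Theorem 2).** For the other metrics near the identity, we find the largest smoothness constant at which GSOS still converges on all convex problems, including its leading coefficient.
- **Failure in the intended application (Theorem 3).** With the metric used in the experiments of Shen et al., GSOS fails from almost every starting point on an open set of fused Lasso problems.

The closest earlier work is of two kinds. Chen et al. (2016) showed by an example that the Gauss-Seidel extension of ADMM to three blocks can diverge. We use linear test problems as they do, but we classify a whole family of algorithms. On the side of classification, Ryu (2020) characterized the unconditionally convergent two-operator resolvent splittings without lifting, using counterexamples that are not subdifferentials. Morin et al. (2024) gave sufficient conditions for general frugal splittings. Åkerman et al. (2025) characterized the minimal-lifting methods that are assumed to be averaged, and left open what convergence alone implies.

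GSOS stores $n$ vectors and lies outside these classifications. For the GSOS family we need no averagedness assumption, we allow operator coefficients, and we test only on convex quadratics. Convergence on those problems already forces averagedness, for small stepsizes, in a norm that does not depend on the problem.

Section 2 defines split symmetry and collects two lemmas. Section 3 gives the convergence results, together with a modification of GSOS that works for every metric. Section 4 treats fused Lasso, and Section 5 concludes.

## 2. Preliminaries and Notations

Let $\mathcal Y=\mathcal X^n$ and $g(y)=\sum_i g_i(y_i)$. Put $Ex=(x,\dots,x)$ and $\mathcal A=E^*/n$. The consensus subspace is $\mathcal V=E\mathcal X$, and $\Pi$ is the orthogonal projector onto $\mathcal V^\perp=\ker E^*$.

A *metric* is a block lower triangular operator $H$ on $\mathcal Y$ with $H+H^*\succ0$. We write

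$$H_s=\tfrac12(H+H^*),\quad K=\tfrac12(H-H^*),\quad G=H^{-1},\quad S=E^*HE,\quad \|z\|_H^2=\langle z,Hz\rangle .$$

We say that $H$ has *scalar blocks* if each block is a multiple of the identity, and we then identify $H$ with an $n\times n$ matrix. The symbol $\circ$ is the entrywise product, $\mathbf 1$ is the all-ones vector, and $J$ is the rotation of $\mathbb R^2$ by a right angle. Real operators act on complex vectors by linearity.

The operator $P=ES^{-1}E^*H$ projects onto $\mathcal V$ along $G\mathcal V^\perp$. It defines an inner product

$$[z,z']=\langle Pz,H_sPz'\rangle+\langle (I-P)z,H_s(I-P)z'\rangle .$$

**Definition 1** *The asymmetry of $H$ is $\kappa(H)=\frac12\|\Pi(G-G^*)\Pi\|$. The metric $H$ is split-symmetric if $S=S^*$ and $\kappa(H)=0$.*

For $v,q\in\ker P$ we have $Hv,Hq\in\mathcal V^\perp$ and $2\langle Kv,q\rangle=\langle Hv,(G-G^*)Hq\rangle$. Hence

$$|\langle Kv,q\rangle|\le\kappa(H)\,\|Hv\|\,\|Hq\|. \tag{2}$$

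Split symmetry says exactly that the form $\langle K\cdot,\cdot\rangle$ vanishes on $\operatorname{ran}P$ and on $\ker P$. It may be nonzero between the two.

**Proposition 1** *We have $\kappa(H)=0$ if and only if there are operators $C_1,\dots,C_n$ on $\mathcal X$ such that $G_{ij}=C_i-C_j^*$ for $i>j$ and $G_{ii}-G_{ii}^*=C_i-C_i^*$. A metric with scalar blocks is split-symmetric if and only if*

$$G_{ik}=G_{ij}+G_{jk}\qquad\text{for all } i>j>k. \tag{3}$$

**Remark 1** Proposition 1 has two consequences.

(1) Metrics with scalar blocks depend on $n(n+1)/2$ parameters, and the split-symmetric ones on $2n-1$. So split symmetry is automatic for $n=2$ and exceptional for $n\ge3$.

(2) For $a>\frac12$, let $H_a$ have $a$ on the diagonal and $1$ everywhere below it. Equation (18) of Shen et al. is the metric $n^{-2}H_a\otimes\mathcal D$ with $\mathcal D\succ0$. With $c=1/a$, the matrix $aH_a^{-1}$ has unit diagonal and entries $-c(1-c)^{i-j-1}$ for $i>j$. Condition (3) for the indices $3,2,1$ would require $1-c=2$. So this metric is never split-symmetric when $n\ge3$.

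**Definition 2** *The sweep from $(x,u)\in\mathcal X\times\mathcal V^\perp$ is the unique $y\in\mathcal Y$ with*

$$t:=H(Ex-y)-u-\tfrac1nE\nabla f(x)\in\partial g(y). \tag{4}$$

*Its residual is $r=Ex-y$.*

The operator $H+\partial g$ is maximal and strongly monotone, so $y$, $t$ and $r$ are Lipschitz functions of $(x,u)$. By triangularity, $y_1,\dots,y_n$ are computed in turn by one proximal step each. Summing the blocks of (4) shows that $x$ solves (1) whenever $r=0$. Conversely, let $t\in\partial g(Ex)$ satisfy $E^*t=-\nabla f(x)$. Then $u=-t-\frac1nE\nabla f(x)$ lies in $\mathcal V^\perp$ and gives $r=0$.

The first lemma is the usual monotonicity estimate for a nonsymmetric forward-backward step; compare Giselsson (2021).

**Lemma 1** *Let $\delta$ denote the difference of a quantity between two sweeps. Then*

$$\langle H^*E\,\delta x+\delta u,\ \delta r\rangle\ \ge\ \langle\delta t,\delta y\rangle+\|\delta r\|_H^2-\tfrac L4\|\mathcal A\,\delta r\|^2,\qquad \langle\delta t,\delta y\rangle\ge0 .$$

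The second lemma says that two asymmetries cannot cancel under every coupling.

**Lemma 2** *Let $Q_1,Q_2$ be operators with positive definite symmetric parts on Euclidean spaces $Z_1,Z_2$ of dimension at least two. If they are not both symmetric, there is a linear map $D:Z_2\to Z_1$ such that $Q_1DQ_2D^*$ has a nonreal eigenvalue.*

## 3. Convergence of the GSOS Algorithm

We first restate GSOS in the above notation. We then compute its spectrum on linear problems and state the two main theorems.

> **Algorithm 1** GSOS (Shen et al., 2017)
>
> **Parameters:** a metric $H$, a point $z^0\in\mathcal Y$, and stepsizes $\lambda_k>0$.
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. $x^k:=S^{-1}E^*Hz^k$ and $u^k:=H(z^k-Ex^k)$;
> 2. $y^k:=$ the sweep from $(x^k,u^k)$, and $r^k:=Ex^k-y^k$;
> 3. $z^{k+1}:=z^k-\lambda_kr^k$.
>
> **end for**

We write $r^k=r(z^k)$, and call $S^{-1}E^*Hz$ the *primal part* of $z$.

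**Remark 2** Two points relate this to the original statement.

(1) Our $\lambda_k$ is $1+\theta_k$ in Shen et al. The stepsizes they allow are bounded away from zero.

(2) They return $\omega^k=(S^*)^{-1}E^*H^*z^k$, which need not be a solution even at a fixed point. For example, take $n=2$, $H=H_1$, $f=0$ and $g_{1,2}(x)=\frac12(x\mp1)^2$. The fixed point $z=(1,-2)$ gives the solution $x=0$, but $\omega=-1$. We therefore take $x^k$ as the output.

Our test problems are as follows. Let $B_i$ be injective linear maps into $\mathcal X$ from Euclidean spaces, possibly of dimension zero, and put $B=\operatorname{diag}(B_1,\dots,B_n)$. For $\beta\ge0$ let

$$f=0,\qquad g_i(x)=\begin{cases}\|B_i^*x\|^2/(2\beta),&\beta>0,\\ \text{the indicator of }\ker B_i^*,&\beta=0.\end{cases} \tag{5}$$

**Proposition 2** *For problem (5) the map $r$ is linear. For $\zeta\in\mathbb C\setminus\{0,-1\}$, the number $\nu=1/(1+\zeta)$ is an eigenvalue of $r$ if and only if*

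$$\Lambda(\zeta)=(\zeta^2-1)B^*ES^{-1}E^*B+B^*GB-\beta\zeta I$$

*is singular. The eigenvectors are $z=Ex+\zeta^{-1}(Ex-GB\tau)$, where $0\ne\tau\in\ker\Lambda(\zeta)$ and $x=S^{-1}E^*B\tau$ is the primal part of $z$. Moreover,*

$$|1-\lambda\nu|^2=1+\lambda|\nu|^2(\lambda-2-2\operatorname{Re}\zeta). \tag{6}$$

When $\beta=0$ the roots come in pairs $\pm\zeta$. So any root with $|\operatorname{Re}\zeta|>1$ makes every stepsize unstable.

**Corollary 1** *Let $H$ have scalar blocks and put $s=\mathbf 1^TH\mathbf 1$. Let $f=0$, let $g_i$ be the indicator of a hyperplane $d_i^\perp$ for $i\in\mathcal I$, and let $g_i=0$ otherwise. Let $\Gamma$ be the Gram matrix of the $d_i$, and $G_{\mathcal I}$ the corresponding principal submatrix of $G$. Suppose that*

$$\det(G_{\mathcal I}\circ\Gamma-\rho\Gamma)=0,\qquad s(\operatorname{Im}\rho)^2>4\operatorname{Re}\rho . \tag{7}$$

*Then $r$ has an eigenvalue with negative real part, with an eigenvector whose blocks lie in the complex span of the $d_i$.*

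**Example 1** Take $n=3$, $H=H_1$, and the planes in $\mathbb R^3$ with normals $(2,1,1)$, $(1,2,1)$, $(1,1,2)$. With $m=6-\rho$, the determinant in (7) is $16m^3-40m^2-175m-750$. It has a root in $(5.78,5.8)$. By Vieta's formulas the other two roots have $\operatorname{Re}\rho<7.65$ and $(\operatorname{Im}\rho)^2>5.35$. Since $s=6$, condition (7) holds. So GSOS diverges on this nonsingular $3\times3$ linear system for every constant stepsize.

The first theorem shows that such an example exists for every metric that is not split-symmetric.

**Theorem 1** *Let $H$ be a metric and $n\ge2$.*

*(i) Suppose that $H$ is split-symmetric and $4H_s\succ L\mathcal A^*\mathcal A$. Put*

$$\bar\lambda=\min_{w\ne0}\frac{2\|w\|_H^2-\frac L2\|\mathcal Aw\|^2}{[w,w]}>0 .$$

*Then $I-\bar\lambda r$ is nonexpansive for $[\cdot,\cdot]$. If $\lambda_k\in(0,\bar\lambda)$ and $\sum_k\lambda_k(\bar\lambda-\lambda_k)=\infty$, then $z^k$ converges and $x^k$ converges to a solution of (1).*

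*(ii) Suppose that $H$ is not split-symmetric and $\dim\mathcal X\ge4$. For scalar blocks, $\dim\mathcal X\ge3$ suffices. Then there are positive definite quadratic forms $g_1,\dots,g_n$, a point $z^0$ and constants $c_0,\gamma>0$ such that, with $f=0$ and for every sequence of positive stepsizes,*

$$\min\{\|x^k\|,\|r^k\|\}\ \ge\ c_0\prod_{j<k}(1+\gamma\lambda_j)\qquad\text{for all }k .$$

*The unique solution of this problem is $x=0$.*

**Remark 3** We comment on the scope of the theorem.

(1) Part (ii) contradicts Theorems 1 and 2 of Shen et al. The source of the difficulty is that expanding $\|z-z^*-\lambda r\|_H^2$ produces the term $\langle H_s(z-z^*),r\rangle$. This is not the quantity that Lemma 1 controls.

(2) The hypothesis $4H_s\succ L\mathcal A^*\mathcal A$ is automatic when $f=0$. In general it holds after multiplying $H$ by a large constant.

(3) The bound $\bar\lambda$ cannot be enlarged by a universal factor. Take $f=0$ and $H=\left(\begin{smallmatrix}1&0\\-c&1\end{smallmatrix}\right)$ with $1<c<2$. For $w=\alpha(1,1)+\alpha'(1,c-1)$ we have $[w,w]=(2-c)(\alpha^2+\alpha'^2)$ and $\|w\|_H^2=[w,w]+c(2-c)\alpha\alpha'$, so $\bar\lambda=2-c$. If $g_1$ is the indicator of $\{0\}$ and $g_2=0$, Proposition 2 gives $\zeta^2=c-1$. Hence GSOS diverges for $\lambda>2-2\sqrt{c-1}$. The ratio of the two bounds tends to $1$ as $c\to2$.

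(4) The proof of (ii) starts from nearly parallel subspaces, on which the iteration is a slow and weakly damped oscillation. We tune two frequencies to coincide, and the asymmetry then turns the oscillation into growth. This parallels the destabilization of oscillators with equal frequencies by circulatory forces in mechanics (Merkin, 1997).

The quadratics in part (ii) may have large curvature, so we next ask how much is needed. Let $f=0$ and $\lambda_k\equiv\lambda$. Define $M^*(H,\lambda)$ as the supremum of all $M$ such that $z^k$ converges from every starting point, on every problem (1) in which the $g_i$ have $M$-Lipschitz gradients. By Theorem 1(i), $M^*(I,\lambda)=\infty$ for $0<\lambda<2$.

**Theorem 2** *Fix $n\ge3$, $\dim\mathcal X\ge3$ and $\lambda\in(0,2)$. As $H\to I$ through metrics with scalar blocks and $\kappa(H)>0$,*

$$\kappa(H)^2\,M^*(H,\lambda)\ \longrightarrow\ 4(2-\lambda).$$

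The convergence half covers all smooth convex functions, and the divergence half uses only quadratics. Cocoercivity of the gradients gives half of the constant in our argument. The full constant also uses the convexity inequality between consecutive iterates, in the manner of the off-by-one constraint of Lessard et al. (2016).

For a general metric, convergence can be restored by changing step 1 alone. We claim no new principle for this. The method below is three-operator splitting (Davis & Yin, 2017) in the metric $H_s$, after $K$ has been added to $\partial g$ and subtracted from the normal cone of $\mathcal V$. Absorbing the skew part of a metric into an operator is also used by Briceño-Arias & Davis (2018). We record the method because it satisfies the inequality that Shen et al. state for GSOS, under their stepsize rule (14c).

**Proposition 3** *Let $H$ be any metric, and replace step 1 of Algorithm 1 by*

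$$x^k:=(S^*)^{-1}E^*H_sz^k,\qquad u^k:=H_sz^k-H^*Ex^k .$$

*Let $\bar\sigma\in(0,1)$ and $\inf_k\lambda_k>0$. Suppose that $\lambda_k\le1+\bar\sigma-L\|\mathcal Ar^k\|^2/(2\|r^k\|_H^2)$ whenever $r^k\neq0$. Then every fixed point $z^*$ satisfies*

$$\|z^{k+1}-z^*\|_H^2\le\|z^k-z^*\|_H^2-(1-\bar\sigma)\lambda_k\|r^k\|_H^2 ,$$

*and $x^k$ converges to a solution of (1).*

All proofs are in the supplementary material, which follows the references.

## 4. Application to Graph-Guided Fused Lasso

Consider a simple graph with $n$ edges, listed in the order of the sweep. For an edge $e=\{i,j\}$ define $d_e$ by $\langle d_e,x\rangle=x_i-x_j$. Given weights $w_e>0$, the problem is

$$\min_x\ \tfrac12\|\Phi x-b\|^2+\sum_e w_e|\langle d_e,x\rangle| . \tag{8}$$

Shen et al. run GSOS on (8) with a metric of the form $H=hH_a$, $h>0$. Theorem 1 does not settle this case, because the normals $d_e$ cannot be made nearly parallel. Here the instability comes instead from the growth of $s$ in (7) with the number of edges. A *claw* is an induced star with three edges.

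**Theorem 3** *For each $a>\frac12$ there is $n_0(a)$ with the following property, and one may take $n_0(1)=10$. Suppose that the graph has $n\ge n_0(a)$ edges and contains a claw whose edges are consecutive in the sweep. For all weights and all $h>0$, there are an invertible $\Phi$ with $\|\Phi\|=1$ and a vector $b$ such that GSOS with $H=hH_a$ and constant stepsize $\lambda$ satisfies:*

*(i) it has a unique fixed point, which is unstable for every $\lambda>0$;*

*(ii) for all but finitely many $\lambda>0$, the sequence $z^k$ fails to converge for almost every $z^0$;*

*(iii) if the graph is a forest and $\lambda<2$, then $x^k$ fails to converge whenever $z^k$ does.*

*The same conclusions hold for all nearby $(\Phi,b,h)$.*

For example, the theorem applies with $a=1$ to a star with ten edges, taken in any order. The objective in these instances is strongly convex.

## 5. Conclusions

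A nonsymmetric metric can be used in GSOS without correction exactly when it is split-symmetric. Other metrics near the identity give a conditionally stable method, whose limit is asymptotically $\kappa^2M=4(2-\lambda)$. The metric proposed for GSOS in practice is not split-symmetric and fails on fused Lasso, although its sweep can be kept if step 1 is changed. We have not determined the exact largest stepsize for each split-symmetric metric, the value of $M^*$ far from the identity, or the classification in the low dimensions excluded from Theorem 1(ii).

## Supplementary Material

### A. Proofs for Section 2

**Proof of Proposition 1.** Put $\Delta=G-G^*$ and $\Pi'=I-\Pi=EE^*/n$. If $\Delta=CE^*-EC^*$ for some $C:\mathcal X\to\mathcal Y$, then $\Pi\Delta\Pi=0$. Conversely, if $\Pi\Delta\Pi=0$, then

$$\Delta=\Delta\Pi'+\Pi'\Delta-\Pi'\Delta\Pi'=CE^*-EC^*,\qquad C=\tfrac1n(I-\tfrac12\Pi')\Delta E .$$

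Since $G$ is block lower triangular, comparing blocks gives the first claim. For scalar blocks, $S$ is symmetric and the $C_i$ are scalars $c_i$. The relations $G_{ij}=c_i-c_j$ imply (3). Conversely, (3) implies them with $c_1=0$ and $c_i=G_{i1}$ for $i>1$. ∎

**Proof of Lemma 1.** Monotonicity of $\partial g$ gives $\langle\delta t,\delta y\rangle\ge0$. Since $\delta y=E\delta x-\delta r$ and $\delta u\perp\mathcal V$, (4) gives

$$\langle\delta t,\delta y\rangle=\langle H^*E\delta x+\delta u,\delta r\rangle-\|\delta r\|_H^2-\langle\delta\nabla f,\ \delta x-\mathcal A\delta r\rangle .$$

By cocoercivity of $\nabla f$, the last inner product is at least

$$\tfrac1L\|\delta\nabla f\|^2-\|\delta\nabla f\|\|\mathcal A\delta r\|\ge-\tfrac L4\|\mathcal A\delta r\|^2 .$$

It vanishes if $L=0$. ∎

**Proof of Lemma 2.** In each $Z_j$ choose a plane. If $Q_j$ is not symmetric, choose one on which its bilinear form is not symmetric. Take a basis of the plane that is orthonormal for the symmetric part of $Q_j$. After swapping the two vectors if necessary, we obtain $U_j:\mathbb R^2\to Z_j$ with $U_j^*Q_jU_j=I+\kappa_jJ$, where $\kappa_j\ge0$ and $\kappa_1+\kappa_2>0$.

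Put $D=U_1U_2^*$. Then $Q_1DQ_2D^*=Q_1U_1(I+\kappa_2J)U_1^*$ has the same nonzero eigenvalues as $(I+\kappa_1J)(I+\kappa_2J)$. One of them is $(1+\mathrm i\kappa_1)(1+\mathrm i\kappa_2)$, whose imaginary part is $\kappa_1+\kappa_2>0$. ∎

### B. The spectrum

**Proof of Proposition 2.** For problem (5), $t\in\partial g(y)$ holds exactly when $t=B\tau$ and $B^*y=\beta\tau$ for some $\tau$. This relation is linear, so $r$ is linear.

Write $z=Ex+v$ with $E^*Hv=0$, so that $u=Hv$. Since $1-\nu=\nu\zeta$, the equation $r(z)=\nu z$ holds exactly when

$$y=Ex-\nu z=\nu(\zeta Ex-v),\qquad t=H(\nu z-v)=\nu H(Ex-\zeta v)$$

satisfy this relation. After rescaling $\tau$ by $\nu$, that means

$$\zeta v=Ex-GB\tau,\qquad B^*(\zeta Ex-v)=\beta\tau .$$

Given the first equation, $E^*Hv=0$ is equivalent to $Sx=E^*B\tau$. Multiplying the second equation by $\zeta$ and substituting gives $\Lambda(\zeta)\tau=0$. The steps are reversible, and $z=0$ if and only if $\tau=0$. Finally, (6) follows from $\operatorname{Re}\nu=|\nu|^2(1+\operatorname{Re}\zeta)$. ∎

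**Proof of Corollary 1.** Here $\Lambda(\zeta)=s^{-1}(\zeta^2-1)\Gamma+G_{\mathcal I}\circ\Gamma$, which is singular when $\zeta^2=w:=1-s\rho$. The inequality in (7) reads $(\operatorname{Im}w)^2>4(1-\operatorname{Re}w)$, that is, $|w|^2>(2-\operatorname{Re}w)^2$. Hence $(\operatorname{Re}\zeta)^2=\frac12(|w|+\operatorname{Re}w)>1$. Choose the root with $\operatorname{Re}\zeta<-1$ and apply Proposition 2. ∎

### C. Proof of Theorem 1

For $z,r\in\mathcal Y$ put $X=Pz$, $v=z-X$, $p=Pr$ and $q=r-p$. Since $Hv$ and $Hq$ are orthogonal to $\mathcal V$,

$$\langle H^*X+Hv,\ r\rangle=\langle X,Hp\rangle+\langle Hv,q\rangle=[z,r]+\langle X,Kp\rangle+\langle Kv,q\rangle . \tag{9}$$

In Algorithm 1 we have $Ex=X$ and $u=Hv$.

**Part (i).** Split symmetry makes the last two terms of (9) vanish. Lemma 1 then gives $[\delta z,\delta r]\ge\frac{\bar\lambda}2[\delta r,\delta r]$, which says that $I-\bar\lambda r$ is nonexpansive. This map has a fixed point by the discussion after Definition 2.

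We use the Krasnosel'skiĭ–Mann theorem (Bauschke & Combettes, 2011, Chapter 5). If $F$ is a nonexpansive map of a Euclidean space with a fixed point, $\mu_k\in[0,1]$ and $\sum\mu_k(1-\mu_k)=\infty$, then $z^{k+1}=z^k+\mu_k(Fz^k-z^k)$ converges to a fixed point. Apply it with $\mu_k=\lambda_k/\bar\lambda$. The limit has zero residual, so its primal part solves (1).

**Part (ii).** We proceed in three steps.

*Step 1: isolating the asymmetry.* For a subspace $Z\subset\mathcal X$ put $Z_0=Z^n\cap\mathcal V^\perp$. Let $S_0$ and $G_0$ be the orthogonal compressions of $S$ to $Z^\perp$ and of $G$ to $Z_0$. Both have positive definite symmetric parts. We choose $Z$ so that $Z^\perp$ and $Z_0$ have dimension at least two, and $S_0,G_0$ are not both symmetric.

- If $S\ne S^*$, take $w,w'$ with $\langle w,Sw'\rangle\ne\langle w',Sw\rangle$. Let $Z$ be a plane orthogonal to both.
- If $\kappa(H)>0$, note that $\mathcal V^\perp$ is spanned by the vectors $(c_1w,\dots,c_nw)$ with $\sum c_i=0$ and $w\in\mathcal X$. So the form of $G-G^*$ is nonzero on a pair of such vectors, built from some $w$ and $w'$. Let $Z$ be a plane containing both.
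- For scalar blocks, $\kappa(H)>0$ forces $n\ge3$, and any line $Z$ works. This needs only $\dim\mathcal X\ge3$.

By Lemma 2 there is $D:Z_0\to Z^\perp$ such that $S_0^{-1}DG_0^{-1}D^*$ has a nonreal eigenvalue $\chi_0$. Extend $D$ to $Z^n=Z_0\oplus EZ$ by zero on $EZ$, and write $D\tau=\sum_iD_i\tau_i$.

*Step 2: nearly parallel subspaces.* Consider (5) with $\beta=0$ and

$$B_i:Z\to\mathcal X,\qquad B_i\tau_i=\tau_i+\varepsilon D_i\tau_i .$$

These maps are injective. For $\zeta^2=1-1/\xi$, the equation $\Lambda(\zeta)\tau=0$ is equivalent to

$$Sx=E^*B\tau,\qquad B^*Ex=\xi\,B^*GB\tau . \tag{10}$$

For $\varepsilon\neq0$ substitute

$$\xi=\varepsilon^2\chi,\qquad x=\varepsilon x'+\varepsilon^2x'',\qquad \tau=\tau'+\varepsilon E\tau'',$$

with $x'\in Z^\perp$, $\tau'\in Z_0$ and $x'',\tau''\in Z$. Then (10) becomes the square linear system

$$S(x'+\varepsilon x'')=n\tau''+D\tau',\qquad Ex''+D^*x'=\chi\,B^*GB(\tau'+\varepsilon E\tau'').$$

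Its determinant is a polynomial in $(\varepsilon,\chi)$.

At $\varepsilon=0$, the $Z$-component of the first equation determines $\tau''$, and the $EZ$-component of the second determines $x''$. What remains is

$$S_0x'=D\tau',\qquad D^*x'=\chi G_0\tau' .$$

For $\chi\ne0$, this has a nonzero solution exactly when $\chi$ is an eigenvalue of $S_0^{-1}DG_0^{-1}D^*$. So the determinant at $\varepsilon=0$ vanishes at $\chi_0$ and is not identically zero. By Hurwitz's theorem it has roots $\chi_\varepsilon\to\chi_0$ as $\varepsilon\to0$.

The corresponding $\zeta$ satisfy $(\varepsilon\zeta)^2\to-1/\chi_0\notin\mathbb R$, so $|\operatorname{Re}\zeta|\to\infty$. Fix a small $\varepsilon$ and the sign of $\zeta$ so that $\xi\notin\mathbb R$ and $\operatorname{Re}\zeta<-1$. Then $\nu=1/(1+\zeta)$ is an eigenvalue of $r$ with negative real part.

By Proposition 2 and (10), the primal part $x$ of any eigenvector for $\nu$ is nonzero and satisfies

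$$S^{-1}E^*B(B^*GB)^{-1}B^*E\,x=\xi x .$$

This operator is real and $\xi$ is not. Hence $\operatorname{Re}x$ and $\operatorname{Im}x$ are linearly independent.

*Step 3: strongly convex quadratics.* Now let $g_i(x)=\frac1{2\beta}\|B_i^*x\|^2+\frac\beta2\|x\|^2$ with $\beta>0$. The sweep is

$$y=(H+\beta I+\beta^{-1}BB^*)^{-1}H(2Ex-z).$$

By the Woodbury identity, the inverse tends to $G-GB(B^*GB)^{-1}B^*G$ as $\beta\to0$. This limit gives the sweep of Step 2. So the residual maps converge to that of Step 2, and they have eigenvalues tending to $\nu$. Along a subsequence, their unit eigenvectors converge to an eigenvector for $\nu$.

For some small $\beta$ we thus have an eigenpair $(\tilde\nu,\tilde z)$ with $\gamma:=-\operatorname{Re}\tilde\nu>0$, whose primal part $\tilde x$ has independent real and imaginary parts. Then so does $\tilde z$.

Start from $z^0=\operatorname{Re}\tilde z$ and put $\pi_k=\prod_{j<k}(1-\lambda_j\tilde\nu)$. Then

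$$x^k=\operatorname{Re}(\pi_k\tilde x),\qquad r^k=\operatorname{Re}(\pi_k\tilde\nu\tilde z).$$

By independence, both norms are at least $c_0|\pi_k|$ for some $c_0>0$. Finally, $|1-\lambda_j\tilde\nu|\ge1+\gamma\lambda_j$. ∎

### D. Proof of Theorem 2

Write $\kappa=\kappa(H)$. As $H\to I$, we have $\kappa\to0$, and $P$ tends to the orthogonal projector onto $\mathcal V$.

**Convergence below the threshold.** Fix $0<\vartheta<1-\lambda/2$ and put $M=8\vartheta/\kappa^2$. We show that $M^*\ge M$ for $H$ close to $I$.

Let the $g_i$ have $M$-Lipschitz gradients. Let $z^*$ be any fixed point, with primal part $x^*$. Replace $z^k$ by $z^k-z^*$, and $g(y)$ by

$$g(Ex^*+y)-g(Ex^*)-\langle\nabla g(Ex^*),y\rangle .$$

The iteration keeps its form, so we may assume that $z^*=0$ and $g\ge g(0)=0$. In the notation of (9),

$$X^{k+1}=X^k-\lambda p^k,\quad v^{k+1}=v^k-\lambda q^k,\quad y^k=X^k-r^k,\quad t^k=H(r^k-v^k)=\nabla g(y^k).$$

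For $T\ge1$ put

$$R_T=\sum_{k=0}^T\|r^k\|^2,\qquad \bar q^k=\tfrac12(q^{k-1}+q^k),\qquad Y_T=\sum_{k=1}^T\|\bar q^k\|^2 .$$

The symbol $\mathcal E$ denotes any quantity with

$$|\mathcal E|\le C\|z^0\|^2+o(1)\big(\|z^{T+1}\|^2+R_T\big),$$

where $C$ and the $o(1)$, taken as $H\to I$, do not depend on $g$, $z^0$ or $T$. The sweep is uniformly Lipschitz, so $r^0$, $y^0$ and $t^0$ are $O(\|z^0\|)$.

*Step 1: the energy inequality.* Apply Lemma 1 and (9) to $z^k$ and $0$, with $S=S^*$. Cocoercivity gives $\langle t^k,y^k\rangle\ge\|t^k\|^2/M$, so

$$[z^k,r^k]\ge\|r^k\|_H^2+\|t^k\|^2/M-\langle Kv^k,q^k\rangle .$$

Expanding $[z^{k+1},z^{k+1}]$ and summing over $k\le T$ gives

$$\frac{\|z^{T+1}\|^2}{2\lambda}+\Big(1-\frac\lambda2\Big)R_T+\frac1M\sum_{k=0}^T\|t^k\|^2\le\sum_{k=0}^T\langle Kv^k,q^k\rangle+\mathcal E .$$

Since $K$ is skew, $\langle Kv^k,q^k\rangle=\langle Kv^{k+1},q^k\rangle$. Averaging the two expressions shows that the sum on the right is $\sum_{k=1}^T\langle Kv^k,\bar q^k\rangle+\mathcal E$. By (2) and $Hv^k=Hr^k-t^k$,

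$$\langle Kv^k,\bar q^k\rangle\le\frac{\|t^k\|^2}M+\frac{\kappa^2M}4\|H\bar q^k\|^2+\kappa\|Hr^k\|\|H\bar q^k\| .$$

The last terms sum to $o(1)R_T$. Therefore

$$\frac{\|z^{T+1}\|^2}{2\lambda}+\Big(1-\frac\lambda2\Big)R_T\le2\vartheta\,Y_T+\mathcal E . \tag{11}$$

*Step 2: bounding $Y_T$ by half of the left-hand terms.* The conjugate $g^*$ is nonnegative, $g^*(t^0)\le\langle t^0,y^0\rangle$, and $y^k\in\partial g^*(t^k)$. Hence

$$\sum_{k=1}^T\langle X^k-r^k,\ t^k-t^{k-1}\rangle\ge g^*(t^T)-g^*(t^0)\ge-C\|z^0\|^2 . \tag{12}$$

Here $t^k-t^{k-1}=H(r^k-r^{k-1}+\lambda q^{k-1})$. Since $Hq^k\perp\mathcal V$, summation by parts gives

$$\begin{aligned}\sum_{k=1}^T\langle X^k,t^k-t^{k-1}\rangle&=\langle X^{T+1},Hp^T\rangle-\langle X^0,Hp^0\rangle+\lambda\sum_{k=0}^T\|p^k\|_H^2\\&\le\tfrac12\|z^{T+1}\|^2+\tfrac12\|r^T\|^2+\lambda\sum_{k=0}^T\|p^k\|^2+\mathcal E .\end{aligned}$$

For the other part of (12),

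$$\begin{aligned}\sum_{k=1}^T\langle r^k,t^k-t^{k-1}\rangle&=\sum_{k=1}^T\Big(\langle r^k,r^k-r^{k-1}\rangle+\lambda\langle q^k,q^{k-1}\rangle\Big)+\mathcal E\\&=\tfrac12\|r^T\|^2+\lambda Y_T+\sum_{k=1}^T\Big(\tfrac12\|r^k-r^{k-1}\|^2-\tfrac\lambda4\|q^k-q^{k-1}\|^2\Big)+\mathcal E .\end{aligned}$$

The last sum is nonnegative for $H$ near $I$, because $\lambda<2$ and $\|I-P\|\to1$. So (12) yields

$$Y_T\le\frac{\|z^{T+1}\|^2}{2\lambda}+\sum_{k=0}^T\|p^k\|^2+\mathcal E .$$

Convexity of the squared norm also gives $Y_T\le\sum_{k=0}^T\|q^k\|^2$. Adding the two bounds,

$$2Y_T\le\frac{\|z^{T+1}\|^2}{2\lambda}+R_T+\mathcal E . \tag{13}$$

*Step 3: conclusion.* By (11) and (13),

$$\frac{1-\vartheta}{2\lambda}\|z^{T+1}\|^2+\Big(1-\frac\lambda2-\vartheta\Big)R_T\le\mathcal E .$$

Both coefficients are positive, so the $o(1)$ terms can be absorbed when $H$ is close to $I$. Undoing the translation, we obtain

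$$\|z^{T+1}-z^*\|^2+R_T\le C'\|z^0-z^*\|^2$$

for all $T\ge1$ and every fixed point $z^*$. Thus $z^k$ is bounded and $r^k\to0$, so $z^k$ has a cluster point $\bar z$ that is a fixed point. Apply the bound with $z^*=\bar z$, restarting from iterates arbitrarily close to $\bar z$. This gives $z^k\to\bar z$.

Letting $\vartheta\uparrow1-\lambda/2$ shows that $\liminf\kappa^2M^*\ge4(2-\lambda)$.

**Divergence above the threshold.** Fix $\mu>0$ with $1/\mu>4(2-\lambda)$. Put

$$s=\mathbf 1^TH\mathbf 1,\qquad W=H-H\mathbf 1\mathbf 1^TH/s .$$

Then $W\mathbf 1=W^T\mathbf 1=0$, $W\to\Pi$, and $W-W^T=W(G^T-G)W^T$. So the skew part of $W$ has norm $\kappa(1+o(1))$.

Take an orthonormal pair in $\mathbf 1^\perp$ on which this skew form attains its norm. Multiply the pair by a $2\times2$ matrix $I+o(1)$ to make it orthonormal for the symmetric part of $W$. With a suitable order of the two vectors, this gives $U\in\mathbb R^{n\times2}$ such that

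$$U^T\mathbf 1=0,\qquad U^TU\to I,\qquad U^TWU=I+\kappa(1+o(1))J .$$

Consider (5) with

$$\beta=\mu\kappa^2,\qquad \varepsilon=2\mu\kappa,\qquad B_i=(1,\ \varepsilon\sqrt s\,U_{i1},\ \varepsilon\sqrt s\,U_{i2})^T\in\mathbb R^3\subset\mathcal X .$$

The gradients of the $g_i$ have Lipschitz constants $(1+o(1))/(\mu\kappa^2)$. Also

$$B^*EE^*B=\mathbf 1\mathbf 1^T+s\varepsilon^2UU^T,\qquad B^*GB=G+O(\kappa^2).$$

We look for a root $\zeta=\mathrm i/\varepsilon+\psi$. All the estimates below are uniform for $\psi$ in a compact set. We have $\beta\zeta=\frac{\mathrm i\kappa}2+O(\kappa^2)$ and

$$\Lambda(\zeta)=\Lambda_0+\varepsilon^2(\zeta^2-1)UU^T,\qquad \Lambda_0=G+\frac{\zeta^2-1}s\mathbf 1\mathbf 1^T-\frac{\mathrm i\kappa}2I+O(\kappa^2).$$

By the Sherman–Morrison formula, the sum of the first two terms of $\Lambda_0$ has inverse

$$W+\zeta^{-2}H\mathbf 1\mathbf 1^TH/s=W+O(\kappa^2).$$

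Hence $\Lambda_0^{-1}=W+\frac{\mathrm i\kappa}2W^2+O(\kappa^2)$, and

$$U^T\Lambda_0^{-1}U=I+\kappa J+\tfrac{\mathrm i\kappa}2I+o(\kappa).$$

Moreover, $\varepsilon^2(\zeta^2-1)=-1+4\mathrm i\mu\kappa\psi+O(\kappa^2)$. So $\Lambda(\zeta)$ is singular exactly when the $2\times2$ matrix

$$\kappa^{-1}\Big(I+\varepsilon^2(\zeta^2-1)U^T\Lambda_0^{-1}U\Big)=\mathrm i\big(4\mu\psi-\tfrac12\big)I-J+o(1)$$

is singular. Its determinant is holomorphic in $\psi$ and converges to $1-(4\mu\psi-\frac12)^2$, which vanishes at $\psi=-1/(8\mu)$. By Hurwitz's theorem there are roots with $\operatorname{Re}\zeta\to-1/(8\mu)$.

For these roots, $\lambda-2-2\operatorname{Re}\zeta\to\lambda-2+\frac1{4\mu}>0$. By (6), the iteration matrix has an eigenvalue of modulus greater than one when $H$ is close to $I$. Thus $\limsup\kappa^2M^*\le1/\mu$. Letting $1/\mu\downarrow4(2-\lambda)$ completes the proof. ∎

### E. Proof of Proposition 3

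The new step 1 is a linear bijection $z\mapsto(x,u)\in\mathcal X\times\mathcal V^\perp$ with $H^*Ex+u=H_sz$. So fixed points exist, and Lemma 1 gives

$$\langle H_s(z^k-z^*),r^k\rangle\ge\|r^k\|_H^2-\tfrac L4\|\mathcal Ar^k\|^2 .$$

Therefore

$$\|z^{k+1}-z^*\|_H^2\le\|z^k-z^*\|_H^2-\lambda_k\Big((2-\lambda_k)\|r^k\|_H^2-\tfrac L2\|\mathcal Ar^k\|^2\Big),$$

and the stepsize rule gives the stated inequality. It follows that $z^k$ is bounded and $r^k\to0$, so some cluster point is a fixed point. The distance to it is nonincreasing, so $z^k$ converges to it. The limit has zero residual, so $x^k$ converges to a solution. ∎

### F. Proof of Theorem 3

*Step 1: the claw satisfies (7).* Orient the edges of the claw away from its center. Their Gram matrix is then $\Gamma=I+\mathbf 1\mathbf 1^T$. Solvability of (7) is unchanged when $H$ is scaled, so we test it with $H_a/a$.

Put $c=1/a\in(0,2)$, and let $N$ be the $3\times3$ lower shift matrix. Then $s=n+cn(n-1)/2$. Since the three edges are consecutive, Remark 1(2) gives, with $m=2-\rho$,

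$$G_{\mathcal I}\circ\Gamma-\rho\Gamma=\Theta-\rho\mathbf 1\mathbf 1^T,\qquad\Theta=mI-cN-c(1-c)N^2 .$$

We have $\mathbf 1^T\Theta^{-1}\mathbf 1=3/m+(3c-c^2)/m^2+c^2/m^3$. So the determinant is

$$4m^3-(c^2-3c+6)m^2-3c(2-c)m-2c^2 .$$

By Newton's inequality, a cubic $\sum_j\alpha_jm^j$ with only real roots satisfies $\alpha_1^2\ge3\alpha_0\alpha_2$. Here $\alpha_1^2-3\alpha_0\alpha_2=3c^3(c-6)<0$. So there is a nonreal root $\rho$, which depends only on $a$. Since $s\to\infty$, condition (7) holds for all large $n$.

For $a=1$ the cubic is $4m^3-4m^2-3m-2$, with a root $m_0\in(1.64,1.65)$. The other two roots have sum $1-m_0$ and product $1/(2m_0)$. Hence $\operatorname{Re}\rho<2.325$ and $(\operatorname{Im}\rho)^2>0.19$. For $n\ge10$ we have $s\ge55$, and $55\cdot0.19>4\cdot2.325$.

*Step 2: the data.* Let $\mathcal X_0$ be the span of the three claw vectors $d_e$. Let $\Phi$ equal $\varepsilon I$ on $\mathcal X_0$ and $I$ on $\mathcal X_0^\perp$, with $0<\varepsilon<1$. Choose $x^*$ to be constant on the four vertices of the claw, with no other equal coordinates. The claw is induced, so $\langle d_e,x^*\rangle=0$ exactly for its three edges.

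Put $t_e^*=w_e\operatorname{sign}(\langle d_e,x^*\rangle)\,d_e$, with $\operatorname{sign}0=0$. Choose $b$ so that

$$\Phi^*(\Phi x^*-b)=-\sum_et_e^* .$$

Then $x^*$ is the unique solution of (8). The subgradients $t_e^*$ in its optimality condition are unique, because the three claw vectors are independent. So GSOS has a unique fixed point $z^*$.

*Step 3: instability.* The sweep is continuous. For $z$ near $z^*$, an edge outside the claw therefore keeps $t_e=t_e^*$. A claw edge has $t_e=\tau_ed_e$ with $|\tau_e|<w_e$, which forces $\langle d_e,y_e\rangle=0$.

Hence $r(z)=\mathcal T_\varepsilon(z-z^*)$ near $z^*$. Here $\mathcal T_\varepsilon$ is the linear residual map for $f=\frac12\|\Phi x\|^2$ and the functions $g_e$ of Corollary 1, with $\mathcal I$ the claw.

At $\varepsilon=0$ the gradient of this $f$ vanishes on $\mathcal X_0$, whose complex span contains the blocks of the eigenvector from Corollary 1. So $\mathcal T_0$ has an eigenvalue $\nu$ with negative real part. By continuity, so does $\mathcal T_\varepsilon$ for small $\varepsilon$, which we now fix. Then $|1-\lambda\nu|>1$ for all $\lambda>0$, which proves (i).

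Since $z^*$ is an isolated zero of $r$, the map $\mathcal T_\varepsilon$ is invertible. For nearby $(\Phi,b,h)$, the same affine equations thus have a solution near $z^*$ that satisfies the same strict inequalities. It is again the unique fixed point, and it is again unstable. The remaining steps apply to these data as well.

*Step 4: almost every starting point.* The graph of $\partial g$ is a finite union of polyhedra, so $r$ is piecewise affine with finitely many pieces. For all but finitely many $\lambda$, each affine piece of $F=I-\lambda r$ is invertible. For such $\lambda$, preimages of null sets under $F$ are null.

If $z^k$ converges, its limit is $z^*$, and its tail lies in the neighborhood from Step 3. Hence some iterate lies in $z^*+\mathcal W$, where $\mathcal W$ is the subspace of vectors that the powers of $I-\lambda\mathcal T_\varepsilon$ send to zero in the limit. This subspace is proper. So the convergent starting points lie in the null set $\bigcup_kF^{-k}(z^*+\mathcal W)$, which proves (ii).

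*Step 5: the primal iterates.* By (4), $r^k=v^k+G\big(t^k+\frac1nE\nabla f(x^k)\big)$. Therefore

$$x^{k+1}=x^k-\lambda S^{-1}\Big(\sum_et_e^k+\nabla f(x^k)\Big),$$

$$v^{k+1}=(1-\lambda)v^k-\lambda(I-P)G\Big(t^k+\tfrac1nE\nabla f(x^k)\Big).$$

Suppose that $x^k$ converges. The first equation shows that $\sum_et_e^k$ converges. In a forest the vectors $d_e$ are independent, and $t_e^k\in\mathbb Rd_e$, so $t^k$ converges. Since $|1-\lambda|<1$, the second equation shows that $v^k$ converges. Hence $z^k=Ex^k+v^k$ converges, which proves (iii). ∎
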